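\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{exa}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of Asymptotic Normality for the Spatial Autoregressive Model with Artificial Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial autoregressions describe data in which each response depends on the responses nearby. Wang and Andrews added a neural network component and non-Gaussian errors to this model, and stated that the maximum likelihood estimator is consistent and asymptotically normal. We give a short, self-contained proof. Consistency comes from Markov's inequality for a likelihood ratio. One integration by parts gives both the normal limit of the score and the information equality. No uniform law of large numbers or central limit theorem is invoked, and the regressors need only two moments. The true parameter has to be identified. We show by example that the original assumptions do not guarantee this, and we prove asymptotic normality in every case where the original conclusion holds.
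\end{abstract}

\section{Introduction}
Observations collected on a map are rarely independent. The spatial autoregressive (SAR) model accounts for this by placing a weighted average of neighboring responses among the regressors. Dependence then runs in every direction, so the likelihood contains a determinant and its summands are neither independent nor identically distributed.

For a linear regression component the large sample theory is well developed. Lee \cite{lee} treated the Gaussian quasi-likelihood, combining uniform convergence with the martingale central limit theorem for linear-quadratic forms of Kelejian and Prucha \cite{kp}. Estimators suited to non-Gaussian errors were studied by Robinson \cite{robinson}, Jin and Wang \cite{jinwang}, and Debarsy, Verardi and Vermandele \cite{dvv}. Jenish and Prucha \cite{jp} provide limit theorems for nonlinear spatial models under near-epoch dependence.

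Wang and Andrews \cite{wa} combined the partially specified SAR model of Su and Jin \cite{sujin} with the neural network of Medeiros, Ter\"asvirta and Rech \cite{mtr}. Their main result \cite[Theorem 2]{wa} is the asymptotic normality of the maximum likelihood estimator in this PSAR-ANN model. Their argument goes through an edge correction, a uniform law of large numbers, separate moment bounds for the blocks of the Hessian, and a central limit theorem. Completing that route takes further work. The score is treated there as a sum of independent terms, although the spatial lag couples all the errors. The expected log-likelihood is maximized for each sample size, whereas consistency needs a gap that survives in the limit. That expectation can even be $-\infty$, for instance with an error density proportional to $\exp(-cz^4)$ and a regressor without a fourth moment. The space-time sequel \cite{wa2} follows the same plan for consistency and assumes more moments of the regressors.

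Our purpose is to replace these steps by three short arguments, under the original moment conditions. Each adapts a known idea.
\begin{itemize}
\item For consistency, we multiply the likelihood at a wrong parameter by a product of fair bets and apply Markov's inequality. Betting goes back to Ville \cite{ville} and the covering step to Wald \cite{wald}. Douc, Moulines, Olsson and van Handel \cite{dmov} likewise avoid a formula for the relative entropy rate, in hidden Markov models.
\item For the score $S$, we integrate by parts to get $\E S\phi(S)=\E\Gamma\phi'(S)$, where $\Gamma/n$ is an ergodic average. Such identities belong to Stein's method \cite{stein}; see Chatterjee \cite{chatterjee}, and Tikhomirov \cite{tikh} for the version with characteristic functions. Geyer \cite{geyer}, following Le Cam, explains a different way of obtaining normality from a likelihood without a central limit theorem.
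\item To pass from the score to the estimator, we complete a square as in van der Vaart \cite[Theorem 5.23]{vdv}. At the estimator only an \emph{upper} bound for the log-likelihood is needed, and this is why two moments suffice.
\end{itemize}

One correction to the statement is unavoidable. In \cite[Lemma 1]{wa}, global identification is said to follow from the other assumptions. Example \ref{ex} shows that it does not, and that the theorem can fail without it. We prove that under the assumptions of \cite{wa} alone, the estimator approaches the set of parameters equivalent to the true one, and that it has the stated normal limit whenever it is consistent. This gives the theorem for every identified model. We also prove identification under a condition on the support of the regressors.

Sections 2 and 3 set out the model and its likelihood, and Section 4 deals with identification. Section 5 contains the proof, which uses no result from Section 4. Assumptions and theorems are numbered as in \cite{wa}.

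\section{Model Specification}
The locations form the lattice $\Lambda=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$, with $n=n_1n_2$ sites and $n_1,n_2\ge2$. As in \cite[Section 5.1]{wa}, limits are taken as $n_1,n_2\to\infty$. The model is
\begin{equation}\label{model}
y_s=\rho\,(WY)_s+g(x_s,\theta)+\eps_s,\qquad
g(x,\theta)=x^\top\beta+\sum_{i=1}^h\lambda_iF(x^\top\gamma_i),\qquad s\in\Lambda .
\end{equation}
Here $Y=(y_s)_{s\in\Lambda}$, $W$ is an $n\times n$ weight matrix, and $F(t)=(1+e^{-t})^{-1}$. The regressors $x_s\in\R^q$ are exogenous, that is, independent of the errors. The parameter $\theta=(\beta,\rho,\lambda,\gamma_1,\dots,\gamma_h)$ has true value $\theta_0$.

We write $o$ for the origin of $\Z^2$ and $\nabla$ for differentiation in the parameter. Dependence on $n$ is usually suppressed. Constants $C$ may change from line to line but do not depend on $n$ or on the site.

\section{Likelihood Function}
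\begin{ass}\label{a1}
The parameter space $\Theta\subset\R^{(q+1)(h+1)}$ is compact, and $\theta_0$ lies in its interior.
\end{ass}
\begin{ass}
$\rho^*=\sup_{\Theta}|\rho|<1$.
\end{ass}
\begin{ass}
$W$ is the row standardized queen contiguity matrix: $(WY)_s$ is the average of $Y$ over the sites of $\Lambda$ at sup-norm distance one from $s$.
\end{ass}
\begin{ass}
The field $(x_s)_{s\in\Z^2}$ is stationary and ergodic, $\E|x_o|^2<\infty$, and the design matrix has full column rank.
\end{ass}
\begin{ass}\label{a5}
The errors $(\eps_s)_{s\in\Z^2}$ are independent with common density $f$, mean $0$ and variance $1$. They have a finite moment of some order greater than two, and $\E|\ln f(\eps_o)|<\infty$.
\end{ass}

Put $u=WY$ and $\delta(\theta;x,u)=(\rho-\rho_0)u+g(x,\theta)-g(x,\theta_0)$. The residuals are
\[
\eps_s(\theta)=y_s-\rho u_s-g(x_s,\theta)=\eps_s-\delta(\theta;x_s,u_s),
\]
and the logarithm of the density of $Y$ given the regressors is
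\begin{equation}\label{lik}
\Ln(\theta)=\ln\det(I-\rho W)+\sum_{s\in\Lambda}\ln f(\eps_s(\theta)).
\end{equation}
Let $\hat\theta_n$ be any measurable maximizer of $\Ln$ over $\Theta$.

We record some elementary bounds. If $D$ is the diagonal matrix of neighbor counts, which lie between $3$ and $8$, then $D^{1/2}WD^{-1/2}$ is symmetric. As $W$ is stochastic, its eigenvalues $\tau_i$ therefore lie in $[-1,1]$, and $\|W^k\|\le\sqrt{8/3}$ in the Euclidean operator norm for all $k$. The first three derivatives of $\ln\det(I-\rho W)=\sum_i\ln(1-\rho\tau_i)$ are thus bounded by $Cn$ for $|\rho|\le\rho^*$. Solving \eqref{model}, with $g^0_s=g(x_s,\theta_0)$, gives
\begin{equation}\label{M}
u=M(g^0+\eps),\qquad M=(m_{sk})=W(I-\rho_0W)^{-1}=\sum_{k\ge0}\rho_0^kW^{k+1},\qquad \sum_k|m_{sk}|\le C .
\end{equation}
Finally, $F,F',F''$ are bounded, so for $\theta$ in any bounded set
\begin{equation}\label{delta}
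|\nabla\delta|\le CH,\qquad \|\nabla^2\delta\|\le CH^2,\qquad\text{where } H=1+|x|+|u| .
\end{equation}
We write $H_s=1+|x_s|+|u_s|$. By \eqref{M}, $\E H_s^2\le C$.

\section{Model Identification}
Every member of
\[
\Theta_0=\{\theta\in\Theta:\ \rho=\rho_0\text{ and }g(x_o,\theta)=g(x_o,\theta_0)\text{ a.s.}\}
\]
gives the data the same law as $\theta_0$. We call $\theta_0$ \emph{identified} if $\Theta_0=\{\theta_0\}$; global identification in the sense of \cite{wa} implies this. To remove the symmetries of the network, \cite{wa} uses two restrictions.

\medskip\noindent
\textbf{Restriction 1.} $\lambda_1\ge\dots\ge\lambda_h$.\\
\textbf{Restriction 2.} For each $i$, $\lambda_i\neq0$ and the first coordinate of $\gamma_i$ is positive.

\begin{ass}\label{a6}
Both restrictions hold at $\theta_0$.
\end{ass}

These are not enough, even when imposed on all of $\Theta$ and combined with Assumptions \ref{a7}--\ref{a11} below.

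\begin{exa}\label{ex}
Let $q=h=2$ and let the errors be standard normal. Choose one of the two checkerboard colorings of $\Z^2$ by a fair coin. Put $x_s=(N_s,0)$ on black sites and $x_s=(0,N_s)$ on white sites, with independent standard normal $N_s$. This field is stationary and ergodic. Consider the two parameters with $\rho=0$, $\beta=0$, $\lambda=(1,-1)$ and
\[
\gamma_1=(1,1),\ \gamma_2=(2,2)\qquad\text{or}\qquad\gamma_1=(1,-2),\ \gamma_2=(2,-1),
\]
and let $\Theta$ consist of small closed balls around them. Since $F(-t)=1-F(t)$, both give $g=F(t)-F(2t)$ along each axis. No estimator can be consistent at both.

Yet all eleven assumptions hold at each point. Only the last two need checking. By \eqref{hess} below, the matrix $A$ of Assumption \ref{a10} satisfies
\[
\alpha^\top A\alpha=\alpha_\rho^2/8+\E\big(\alpha_\rho\bar u_o+\alpha^\top\nabla g(x_o,\theta_0)\big)^2,
\]
where $\alpha_\rho$ is the $\rho$-coordinate of $\alpha$ and $\bar u_o$ is the average of $g^0+\eps$ over the eight neighbors of $o$. If this vanishes, then $\alpha_\rho=0$ and $\alpha^\top\nabla g=0$ on both axes. The functions $t$, $F(t)$, $F(2t)$, $tF'(t)$, $tF'(2t)$ have different orders as $t\to-\infty$, so they are linearly independent, and hence $\alpha=0$. Lemma \ref{score} gives $B=A$.
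\end{exa}

The next lemma gives a sufficient condition, which allows an intercept. Uniqueness results of this kind go back to Sussmann \cite{sussmann}, and the use of complex poles follows \cite{asm,fefferman}.

\begin{lem}
Let Assumption \ref{a1} hold, and let Restrictions 1 and 2 hold throughout $\Theta$. Suppose that the support of $x_o$ has nonempty interior relative to its affine hull $V$. Suppose also that the coordinates of $x_o$ and the $h$ variables $F(x_o^\top\gamma_{i0})$ are linearly independent. Then $\theta_0$ is identified.
\end{lem}

The linear independence already follows from Assumption \ref{a11}, since otherwise a fixed linear combination of the scores for $\beta$ and $\lambda$ would vanish for every $n$.

\begin{proof}
Let $\theta\in\Theta_0$. By analyticity, $x^\top(\beta-\beta_0)+\sum_\gamma c_\gamma F(x^\top\gamma)=0$ on $V$. Here $\gamma$ runs over the distinct weight vectors of $\theta$ and $\theta_0$, and $c_\gamma$ is the difference of their total coefficients. The set $V$ spans $\R^q$, and no two of these vectors are opposite. So we can choose a line $p+td$ in $V$ such that the numbers $|p^\top\gamma|$ are distinct, and $d^\top\gamma\ne0$ whenever $x^\top\gamma$ is nonconstant on $V$.

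Suppose some nonconstant term has $c_\gamma\ne0$, and take one with $|d^\top\gamma|$ largest. The identity extends meromorphically to complex $t$, and the poles of $F$ are the odd multiples of $\ii\pi$. Our term has a pole where $(p+td)^\top\gamma=\ii\pi$, which another nonzero term $\tilde\gamma$ must cancel. Imaginary parts force $d^\top\tilde\gamma=\pm d^\top\gamma$. Real parts then give $p^\top\tilde\gamma=\pm p^\top\gamma$, a contradiction.

By linear independence the $\gamma_{i0}$ are distinct. Their terms are also nonconstant: if $x^\top\gamma_{i0}=c$ on $V$, then $c\ne0$ and $F(x^\top\gamma_{i0})=c^{-1}F(c)\,x^\top\gamma_{i0}$ on $V$. Since $\lambda_{i0}\neq0$, the $h$ pairs $(\lambda_i,\gamma_i)$ must be a permutation of the true ones. The $\lambda_{i0}$ decrease strictly because $\theta_0$ is interior, so the permutation is trivial. Then $\beta=\beta_0$ as well.
\end{proof}

\section{Asymptotic Results}
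\subsection{Preliminary}
By a \emph{stationary field} we mean $\bar\xi_s=\Phi\big((x_{s+k},\eps_{s+k})_{k\in\Z^2}\big)$ for a measurable $\Phi$. The pair $(x,\eps)$ is ergodic, being the product of an ergodic field and an independent i.i.d.\ field. The mean ergodic theorem therefore gives $n^{-1}\sum_{s\in\Lambda}\bar\xi_s\to\E\bar\xi_o$ in $L^1$ for every integrable stationary field (see \cite{krengel}).

For an array $\xi=(\xi_s)_{s\in\Lambda}$ depending on $n$ and a square integrable stationary field $\bar\xi$, both possibly vector valued, write
\[
\xi\approx\bar\xi\qquad\text{if}\qquad n^{-1}\sum_{s\in\Lambda}\E|\xi_s-\bar\xi_s|^2\to0 .
\]
This relation is preserved by linear combinations and by a fixed shift of the sites, with $\xi_s=0$ outside $\Lambda$. Let $\bar W$ average over the eight neighbors in $\Z^2$, and let $\bar M=\sum_{k\ge0}\rho_0^k\bar W^{k+1}$. The following lemma handles all edge effects.

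\begin{lem}\label{avg}
Let $\xi\approx\bar\xi$.
\begin{enumerate}
\item[(a)] $M\xi\approx\bar M\bar\xi$. In particular $u\approx\bar u:=\bar M(g^0+\eps)$.
\item[(b)] If $\phi$ is continuous and the variables $\phi(\xi_s)$ are uniformly integrable over $s$ and $n$, then $\phi(\bar\xi_o)$ is integrable and $n^{-1}\sum_s\phi(\xi_s)\to\E\phi(\bar\xi_o)$ in $L^1$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We have $W(\xi-\bar\xi)\approx0$ since $\|W\|\le C$. The arrays $W\bar\xi$ and $\bar W\bar\xi$ have bounded second moments and differ only at the $o(n)$ border sites. Thus $W\xi\approx\bar W\bar\xi$, and the same follows for each power of $W$. The tails of the series for $M\xi$ and $\bar M\bar\xi$ after $k$ terms have root mean square at most $C|\rho_0|^k$.

(b) Let $s^*$ be an independent uniform site in $\Lambda$. Then $\bar\xi_{s^*}$ has the law of $\bar\xi_o$ and $\xi_{s^*}-\bar\xi_{s^*}\xrightarrow{p}0$, so $\phi(\xi_{s^*})-\phi(\bar\xi_{s^*})\xrightarrow{p}0$. By uniform integrability, $\phi(\bar\xi_o)$ is integrable and this convergence holds in $L^1$. That is, $n^{-1}\sum_s\E|\phi(\xi_s)-\phi(\bar\xi_s)|\to0$. Now apply the mean ergodic theorem.
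\end{proof}

\subsection{Consistency Results}
The conditions on the error density are as follows, with $\psi=f'/f$.
\begin{ass}\label{a7}
$f$ is positive and twice continuously differentiable on $\R$.
\end{ass}
\begin{ass}\label{a8}
$\int zf'(z)\,dz=-1$, $\int f''(z)\,dz=0$ and $\int z^2f''(z)\,dz=2$.
\end{ass}
\begin{ass}\label{a9}
For some $a_1,a_2,c_1\ge0$ with $\E|\eps_o|^{c_1+2}<\infty$, the functions $\psi$, $\psi^2$, $\psi^4$, $f''/f$ and $\psi^2f''/f$ are bounded in absolute value by $a_1+a_2|z|^{c_1}$.
\end{ass}
We will not need Assumption \ref{a8}. From Assumption \ref{a9} we use only that, with $K(z)=(1+|z|)^{c_1}$,
\begin{equation}\label{K}
|\psi|+\psi^2+|\psi'|\le CK,\qquad \E K(\eps_o)(1+\eps_o^2)<\infty .
\end{equation}
In particular $k_0=\int|f'|$ is finite, and $f\le k_0$.

Fix $\theta\in\Theta$ and abbreviate $r_s=\eps_s(\theta)$. Lemma \ref{avg}(a) gives $r\approx\bar r$, where
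\begin{equation}\label{rbar}
\bar r=\mu+\eps-(\rho-\rho_0)\bar M\eps,\qquad \mu_s=-\delta\big(\theta;x_s,(\bar Mg^0)_s\big).
\end{equation}
The field $\mu$ depends on the regressors alone. Let $\succ$ be the lexicographic order on $\Z^2$. We first show that if $\theta$ is wrong, some bet on the next residual is fair under $\theta$ but profitable under $\theta_0$.

\begin{lem}\label{bet}
If $\theta\notin\Theta_0$, there are a lag $j\succ o$ and continuous functions $\chi:\R\to[-\frac12,\frac12]$ and $b:\R^2\to[-1,1]$ such that
\[
\int\chi f=0\qquad\text{and}\qquad\kappa:=\E\ln\big(1+\chi(\bar r_o)\,b(\mu_o,\bar r_{-j})\big)>0 .
\]
\end{lem}
\begin{proof}
It suffices to find such $j,\chi,b$ with $\int\chi f=0$ and $\E\chi(\bar r_o)b(\mu_o,\bar r_{-j})\ne0$. We can then multiply $\chi$ by a small constant of the right sign and use $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$.

If there are none, then $\bar r_o$ has density $f$ and is independent of $(\mu_o,\bar r_{-j})$ for each $j\succ o$. So the $\bar r_s$ are uncorrelated with variance one, and $\E\mu_o^2=\E\mu_o\bar r_o=0$. Now \eqref{rbar} gives $(I-\rho_0\bar W)\bar r=(I-\rho\bar W)\eps$. Summing the autocovariances of each side over all lags yields $(1-\rho_0)^2=(1-\rho)^2$, so $\rho=\rho_0$. Then $\mu_o=0$ says that $\theta\in\Theta_0$.
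\end{proof}

\begin{thm}\label{cons}
Under Assumptions \ref{a1}--\ref{a9}, $\dist(\hat\theta_n,\Theta_0)\xrightarrow{p}0$. In particular, $\hat\theta_n\xrightarrow{p}\theta_0$ if $\theta_0$ is identified.
\end{thm}
\begin{proof}
Fix $\theta\in\Theta\setminus\Theta_0$, take $j,\chi,b,\kappa$ from Lemma \ref{bet}, and put $\zeta_s=\chi(r_s)b(\mu_s,r_{s-j})$. To treat a whole neighborhood of $\theta$ at once, we enlarge $f$ slightly. For $R\ge1$ let $f_R(z)=f(z)+\int e^{-R|t-z|}|f'(t)|\,dt$. Then
\begin{equation}\label{env}
f(\tilde z)\le e^{R|\tilde z-z|}f_R(z)\quad\text{for all }z,\tilde z,\qquad\int(f_R-f)=2k_0/R,
\end{equation}
where the inequality comes from integrating $f'$ between $z$ and $\tilde z$. Define
\[
Q=\det(I-\rho W)\prod_{s\in\Lambda}f_R(r_s)(1+\zeta_s).
\]
Given the field $x$, the vector $Y$ has density $e^{\Ln(\theta_0)}$, and the map $Y\mapsto r$ has Jacobian $\det(I-\rho W)$. Hence
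\[
\E\big[Qe^{-\Ln(\theta_0)}\mid x\big]=\int_{\R^n}\prod_sf_R(r_s)(1+\zeta_s)\,dr\le(1+3k_0/R)^n .
\]
For the inequality, integrate in decreasing lexicographic order. Since $\int\chi f=0$, each site contributes a factor of at most $1+\frac32\int(f_R-f)$. Markov's inequality now gives
\[
\ln Q-\Ln(\theta_0)\le3k_0n/R+\sqrt n\qquad\text{with probability at least }1-e^{-\sqrt n}.
\]
For $\tilde\theta\in\Theta$ with $|\tilde\theta-\theta|<\eta$, the bounds \eqref{delta} and \eqref{env} and the bound on the derivative of the log-determinant give
\[
\Ln(\tilde\theta)\le\ln Q-\sum_s\ln(1+\zeta_s)+CR\eta\sum_sH_s .
\]
Lemma \ref{avg}(b) applies to both sums. Therefore, with $C$ independent of $R$ and $\eta$,
\[
\sup_{|\tilde\theta-\theta|<\eta}\frac{\Ln(\tilde\theta)-\Ln(\theta_0)}n\le\frac{3k_0}R-\kappa+CR\eta+o_p(1).
\]
Choose $R$ large and then $\eta$ small, so that $3k_0/R+CR\eta<\kappa$. With probability tending to one, this ball does not contain $\hat\theta_n$. For any $c>0$, finitely many such balls cover the compact set $\{\theta\in\Theta:\dist(\theta,\Theta_0)\ge c\}$.
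\end{proof}

\subsection{Asymptotic Distribution}
\begin{ass}\label{a10}
$A=-\lim n^{-1}\E\nabla^2\Ln(\theta_0)$ exists and is nonsingular.
\end{ass}
\begin{ass}\label{a11}
$B=\lim n^{-1}\E\nabla\Ln(\theta_0)\nabla\Ln(\theta_0)^\top$ exists and is nonsingular.
\end{ass}

One observation supplies all the integrability we need:
\begin{equation}\label{ui}
\text{the convex combinations of the variables }K(\eps_s)H_k^2\ (s,k\in\Lambda)\text{ are uniformly integrable,}
\end{equation}
also over $n$. Indeed, by \eqref{M} and the Cauchy--Schwarz inequality, $H_k^2$ is at most $C$ times a convex combination of the variables $1+|x_l|^2+\eps_l^2$. The product $K(\eps_s)(1+|x_l|^2+\eps_l^2)$ has one of two laws, according as $l=s$ or not, and both are integrable by \eqref{K}. Convex combinations preserve uniform integrability.

\begin{lem}\label{score}
Under Assumptions \ref{a1}--\ref{a10}, the limit $B$ exists and equals $A$, and
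\[
-n^{-1}\nabla^2\Ln(\theta_0)\xrightarrow{p}A,\qquad n^{-1/2}\nabla\Ln(\theta_0)\xrightarrow{d}N(0,A).
\]
\end{lem}
\begin{proof}
Fix a vector $\alpha$ with $\rho$-coordinate $\alpha_\rho$. Put $\sigma^2=\alpha^\top A\alpha$ and $v_s=\alpha_\rho u_s+\alpha^\top\nabla g(x_s,\theta_0)$, so that $|v_s|\le CH_s$. We regard all variables as functions of $(x,\eps)$ and write $\partial_s=\partial/\partial\eps_s$. By \eqref{M}, $\partial_sv_k=\alpha_\rho m_{ks}$. Differentiating \eqref{lik} gives
\begin{align}
S:=\alpha^\top\nabla\Ln(\theta_0)&=-\alpha_\rho\tr M-\sum_s\psi(\eps_s)v_s=-\sum_s\big[\psi(\eps_s)v_s+\partial_sv_s\big],\label{S}\\
\alpha^\top\nabla^2\Ln(\theta_0)\alpha&=-\alpha_\rho^2\tr M^2+\sum_s\big[\psi'(\eps_s)v_s^2-\psi(\eps_s)\,\alpha^\top\nabla^2g(x_s,\theta_0)\alpha\big].\label{hess}
\end{align}
Define also
\begin{equation}\label{Gamma}
\Gamma:=\sum_sv_s\,\partial_sS=-\sum_s\big[\psi'(\eps_s)v_s^2+\alpha_\rho\psi(\eps_s)(Mv)_s\big].
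\end{equation}
The summands on the right of \eqref{hess} and \eqref{Gamma} are continuous functions of $(\eps_s,x_s,v_s,(Mv)_s)$, and they are uniformly integrable by \eqref{ui}. By Lemma \ref{avg}, their averages converge in $L^1$ to constants. So $n^{-1}$ times \eqref{hess} differs from its mean by $o_p(1)$, which proves the claim about the Hessian.

If $U$ is continuously differentiable in $\eps_s$, and $U$, $\psi(\eps_s)U$ and $\partial_sU$ are integrable, then
\begin{equation}\label{ibp}
\E\big[\psi(\eps_s)U+\partial_sU\big]=0 .
\end{equation}
To see this, fix the other variables. Almost surely $f(\eps_s)U$ is an integrable function of $\eps_s$ with an integrable derivative, and such a derivative has integral zero.

Taking $U=1$ and $U=(Mv)_s$ gives $\E\psi(\eps_s)=0$ and $\E\psi(\eps_s)(Mv)_s=-\alpha_\rho(M^2)_{ss}$. Comparing \eqref{hess} with \eqref{Gamma}, we find $\E\Gamma=-\E\,\alpha^\top\nabla^2\Ln(\theta_0)\alpha$. Hence $\Gamma/n\to\sigma^2$ in $L^1$.

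Next take $U=v_s\phi(S)$, where $\phi$ has a bounded continuous derivative. This is allowed because $v_s$, $\psi(\eps_k)$, $\psi(\eps_s)v_s$ and $S$ are square integrable and $\psi'(\eps_s)v_s^2$ is integrable. Summing \eqref{ibp} over $s$ and using \eqref{S}, we obtain
\begin{equation}\label{stein}
\E\,S\phi(S)=\E\,\Gamma\phi'(S).
\end{equation}
With $\phi(S)=S$ this gives $\E S^2/n\to\sigma^2$, so $B=A$. With $\phi(S)=e^{\ii tS/\sqrt n}$ it shows that the characteristic function $\varphi_n$ of $S/\sqrt n$ satisfies $\varphi_n'(t)=-t\,\E[(\Gamma/n)e^{\ii tS/\sqrt n}]$. Consequently
\[
\Big|\frac d{dt}\big(e^{\sigma^2t^2/2}\varphi_n(t)\big)\Big|\le|t|\,e^{\sigma^2t^2/2}\,\E|\Gamma/n-\sigma^2|\to0
\]
uniformly on bounded intervals. So $\varphi_n(t)\to e^{-\sigma^2t^2/2}$ for every $\alpha$, and L\'evy's continuity theorem completes the proof.
\end{proof}

We now compare the log-likelihood with the quadratic $P_n(t)=n^{-1}t^\top\nabla\Ln(\theta_0)-\frac12t^\top At$.

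\begin{lem}\label{quad}
Under Assumptions \ref{a1}--\ref{a10}, for any random vectors $t_n\xrightarrow{p}0$,
\[
n^{-1}\big[\Ln(\theta_0+t_n)-\Ln(\theta_0)\big]\le P_n(t_n)+o_p(1)|t_n|^2 .
\]
If $t_n=O_p(n^{-1/2})$, this holds with equality.
\end{lem}
\begin{proof}
We claim that for all real $z$ and $d$,
\begin{equation}\label{oneside}
\ln f(z-d)-\ln f(z)+d\,\psi(z)\le Cd^2K(z),
\end{equation}
and that the bound holds in absolute value when $|d|\le1+|z|$. In that range this is Taylor's formula with \eqref{K}. When $|d|>1+|z|$, we bound the three terms separately by $\ln k_0$, $C(1+|z|)K(z)$ and $C|d|K(z)$.

For $w=(z,x,u)$ and $|t|\le1$, let $\delta=\delta(\theta_0+t;x,u)$ and $\ell(t,w)=\ln f(z-\delta)$. Write $|t|^2T(t,w)$ for the remainder in the second order Taylor expansion of $\ell$ at $t=0$, with $T(0,w)=0$. Since $\nabla^2\ell$ is jointly continuous, so is $T$. Explicitly,
\[
|t|^2T=\big[\ln f(z-\delta)-\ln f(z)+\delta\psi(z)\big]-\psi(z)\big[\delta-t^\top\nabla\delta(\theta_0;x,u)\big]-\tfrac12t^\top\nabla^2\ell(0,w)t .
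\]
By \eqref{delta}, \eqref{K} and \eqref{oneside}, there is a function $G(w)=CK(z)H^2$ such that $T\le G$ always, and $|T|\le G$ if $|\delta|\le1$. For $0<\eta\le1$ put
\[
\omega_\eta(w)=\max_{|t|\le\eta}\min\{|T(t,w)|,G(w)\}.
\]
This function is continuous, is at most $G$, and tends to zero as $\eta\downarrow0$. Let $w_s=(\eps_s,x_s,u_s)$ and $\bar w_o=(\eps_o,x_o,\bar u_o)$. By \eqref{ui} and Lemma \ref{avg}, $\E G(\bar w_o)<\infty$ and $n^{-1}\sum_s\omega_\eta(w_s)\xrightarrow{p}\E\omega_\eta(\bar w_o)$. This limit tends to zero with $\eta$ by dominated convergence. When $|t_n|\le\eta$ we have $T(t_n,w_s)\le\omega_\eta(w_s)$ for all $s$, so
\[
n^{-1}\sum_sT(t_n,w_s)\le o_p(1).
\]
Uniform integrability of $H_s^2$ gives $\max_sH_s=o_p(\sqrt n)$. So if $t_n=O_p(n^{-1/2})$, then with probability tending to one $|\delta|\le1$ at every site, and the same argument applies to $|T|$.

The Taylor remainder of the log-determinant is $O(n|t_n|^3)$, and $n^{-1}\nabla^2\Ln(\theta_0)=-A+o_p(1)$ by Lemma \ref{score}. Both assertions follow.
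\end{proof}

\begin{thm}
Let Assumptions \ref{a1}--\ref{a11} hold. If $\theta_0$ is identified, then
\begin{equation}\label{main}
\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,\Omega_0),\qquad\Omega_0=A^{-1}BA^{-1}=A^{-1}.
\end{equation}
Whether or not $\theta_0$ is identified, \eqref{main} holds if and only if $\hat\theta_n\xrightarrow{p}\theta_0$.
\end{thm}
\begin{proof}
Clearly \eqref{main} implies consistency, and so does identification, by Theorem \ref{cons}. Suppose then that $\hat t=\hat\theta_n-\theta_0\xrightarrow{p}0$.

The matrix $A=B$ is nonsingular and positive semidefinite, hence positive definite. So $P_n$ is maximized at $t^*=n^{-1}A^{-1}\nabla\Ln(\theta_0)$, and $\sqrt n\,t^*\xrightarrow{d}N(0,A^{-1})$ by Lemma \ref{score}. With probability tending to one $\theta_0+t^*\in\Theta$, and then $\Ln(\hat\theta_n)\ge\Ln(\theta_0+t^*)$. Applying the inequality of Lemma \ref{quad} at $\hat t$ and the equality at $t^*$, we get
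\[
\tfrac12(\hat t-t^*)^\top A(\hat t-t^*)=P_n(t^*)-P_n(\hat t)\le o_p(1)\big(|\hat t|^2+|t^*|^2\big)\le o_p(1)\big(|\hat t-t^*|^2+|t^*|^2\big).
\]
The first term on the right can be absorbed on the left. Hence $\hat t-t^*=o_p(n^{-1/2})$, which proves \eqref{main}.
\end{proof}

\end{document}
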